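# A Primal-Dual Incremental Method with the Randomized Rate and Polylogarithmically Many Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $m$ nonsmooth convex functions under $m$ conic constraints, by methods that access one function and one constraint at a time. In the worst case, every deterministic method is slower by a factor $\sqrt m$ than the best randomized methods, which draw a fresh index at every step. We show that almost none of this randomness is needed. We give a primal-dual incremental method that attains the randomized rate up to logarithmic factors, using polylogarithmically many random bits in its entire run. Its bounds on suboptimality and infeasibility hold for every value of these bits, and only its cost is random. We also show that about $\frac12\log_2 m$ bits are necessary.

***Keywords:*** Incremental Method; Primal-Dual Method; Variance Reduction; Derandomization.

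## 1 Introduction

A large constrained convex problem is often stored as many small pieces, which an algorithm processes one at a time. We study the model of Jalilzadeh [9],

$$\min_{x\in X}\ f(x)\triangleq\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad A_ix-b_i\in-\mathcal K_i,\quad i=1,\dots,m. \tag{1}$$

Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, $A_i\in\mathbb R^{d_i\times n}$ has norm at most $a_{\max}$, and $\mathcal K_i$ is a closed convex cone. The closed convex set $X$ lies in the ball of radius $D$ about the origin. We write $A,b$ for the stacked data, $\mathcal K=\prod_i\mathcal K_i$ and $d=\sum_i d_i$.

Using the conjugates $f_i^*$ and the dual cone $\mathcal K^*$, we can write (1) as the saddle point problem

$$\min_{x\in X}\ \max_{v,\ y\in\mathcal K^*}\ \mathcal L(x;v,y)\triangleq\sum_{i=1}^m\big[\langle v_i,x\rangle-f_i^*(v_i)+\langle y_i,A_ix-b_i\rangle\big]. \tag{2}$$

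Let $x^*$ be a solution, and let $B$ bound the norm of a multiplier $y^*$. Our error measure and its natural scale are

$$\operatorname{err}(x)\triangleq\max\{|f(x)-f(x^*)|,\ B\operatorname{dist}_{-\mathcal K}(Ax-b)\},\qquad \sigma\triangleq D\sqrt{mL^2+a_{\max}^2B^2}.$$

An *epoch* consists of $m$ visits to components, in any order.

**Motivation.** One reason given in [9] for visiting the components cyclically is that the resulting guarantee holds on every run. Determinism is costly, however. After $K$ epochs, randomized methods reach error $\tilde{\mathcal O}(\sigma/K)$, whereas no deterministic method can guarantee better than order $\sqrt m\,\sigma/K$. We ask how much randomness the factor $\sqrt m$ requires, and whether it can be gained while keeping a guarantee on every run.

**Example 1.** (Conic feasibility) Let $f=0$ and let the constraints be linear or second-order cone inequalities. The two rates for infeasibility are $a_{\max}D/K$ and $\sqrt m\,a_{\max}D/K$.

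**Example 2.** (Empirical risk) Let $f$ be an average of $1$-Lipschitz losses, so that $L=1/m$, and let $A=0$, $b=0$. The two rates for suboptimality are $D/(\sqrt mK)$ and $D/K$.

**Related work.** The cyclic subgradient method is analyzed in [14]. Its primal-dual version for (1), called PDIG, is introduced in [9] with a bound of order $1/\sqrt K$ whose constant is quadratic in $m$. Recent analyses of deterministic orders include [23, 25].

Woodworth and Srebro [22] determined the complexity of finite sums under gradient and proximal oracles. For (1) without conic constraints and in high dimension, they showed that the best error after $K$ epochs is, up to logarithms, $mLD/K$ for deterministic methods and $\sqrt mLD/K$ for randomized ones. In particular, the order $\sigma/K$ cannot be improved in general. Accelerated variance reduction [1, 6, 12, 13] and randomized primal-dual methods [3, 24] obtain their gains by sampling independently at every step.

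Two earlier lines of work reduce the amount of sampling. A single random permutation suffices for variance reduction in well-conditioned least squares [18]. Closest to this paper, Jin, Karmarkar, Sidford and Wang [10] showed that one sample can be reused in all subproblems of an accelerated proximal scheme. At the optimal rate, that sample still contains on the order of $m$ indices. Pseudorandom generators for bounded memory [16] need a seed at least as long as the working memory, which here holds $n$ numbers. We know of no earlier method that attains the randomized rate with a polylogarithmic seed.

We use several known tools: pairwise independent sampling [4], gradient corrections as in SVRG and DANE [11, 19], the proximal method of multipliers [17], and recursion on sparsified problems in the style of [21]. Randomly shifted rounding as a way to reuse a seed is due to Saks and Zhou [20]. Hoza and Klivans [8] developed it for general adaptive calls, at a cost in bits linear in the number of calls.

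**Contribution.** We prove the last two rows of the following table.

| Method | Error after $K$ epochs | Random bits |
|---|---|---|
| Any deterministic method | $\Omega(\sqrt m\,\sigma/K)$ | $0$ |
| Independent sampling | $\tilde{\mathcal O}(\sigma/K)$ | about $mK\log m$ |
| Algorithm 1 (Theorem 1) | $\tilde{\mathcal O}(\sigma/K)$ | $\operatorname{polylog}(mndK)$ |
| Any method (Theorem 3) | $\Omega(2^{-r}\sqrt m\,\sigma/K)$ | $r$ |

The difficulty is that a high-dimensional iterate can encode a short seed completely. The next index is then determined by the current point, and the usual analysis of stochastic methods fails. We overcome this in three steps.

1. A pairwise independent sample turns a small objective gap into a small distance to the solution. A recursion of doubly logarithmic depth turns that distance back into a gap (Lemma 5). This is the main new step.
2. The sampled problems are solved recursively to high accuracy. Rounding then removes the dependence of their solutions on the seed, so they can all share one seed (Lemma 6).
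3. The outer iteration is primal-dual and therefore nonexpansive, so its $K$ steps need only $\log_2K$ rounding offsets. Momentum would not serve this purpose, since it can amplify perturbations exponentially [2].

Section 2 fixes the model. Section 3 presents and analyzes the method, and Section 4 proves the lower bound.

## 2 Assumptions and definitions

This section collects the assumptions, the auxiliary class of smooth problems, and two elementary lemmas.

**Notation.** Norms are Euclidean unless stated otherwise, and $\Pi_S$ is the projection onto $S$. We write $\operatorname{prox}_h(u)=\arg\min_x\{h(x)+\frac12\|x-u\|^2\}$. The notation $\tilde{\mathcal O}$ hides logarithmic factors. Arithmetic, including the floor function, is exact.

**Assumption 1.** The bounds stated after (1) hold, with known positive constants $L,a_{\max},D$. Problem (1) has a primal-dual solution $(x^*,y^*)$ with $\|y^*\|\le B$, for a known $B>0$. The projection $\Pi_X$ is available.

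**Definition 1.** A *visit* to component $i$ reads $b_i$ and may compute one proximal point of a positive multiple of $f_i$, one product with $A_i$, one product with $A_i^T$, and one projection onto $\mathcal K_i$. Algorithms learn about $f_i,A_i,b_i$ only through visits.

Rescaling $x$ leaves $\sigma$ unchanged, so we take $D=1$ in Sections 2 and 3.

**Definition 2.** The class $\mathcal P(M,\kappa)$ consists of the problems

$$\min_{x\in X}\ g(x)=\varphi(x)+\frac\mu2\|x-c\|^2+\text{const},\qquad \varphi=\frac1M\sum_{i=0}^{M-1}\varphi_i,$$

where each $\varphi_i$ is convex with $\ell$-Lipschitz gradient on $\mathbb R^n$, the parameters $\ell,\mu,c$ are known, and $\ell/\mu\le\kappa$. The minimizer is denoted by $x_g$.

A *$(\delta,\rho)$-solver* for this class is an algorithm with a random seed that, on each fixed instance, returns $x\in X$ with $\|x-x_g\|\le\delta$, except with probability at most $\rho$. Its cost is the number of evaluations of gradients $\nabla\varphi_i$.

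The class is closed under adding a linear function or a term $\frac\lambda2\|x-u\|^2$ with $\lambda\ge0$.

Our seeds are lists of independent uniform integers. Consider $t$ such integers, each with at most $U$ possible values. Each can be generated by reducing $\lceil\log_2(2tU/\rho)\rceil$ fair bits modulo its range, and this changes the probability of any event by at most $\rho/2$. We make this conversion once, at the end of each proof.

**Lemma 1.** *For $g\in\mathcal P(M,\kappa)$ let*
$$G_g(x)=\Pi_X\Big(\frac{\ell x-\nabla\varphi(x)+\mu c}{\ell+\mu}\Big).$$
*(a) $G_g$ is a contraction with factor $\kappa/(\kappa+1)$ and fixed point $x_g$.*

*(b) $g(G_g(x))-g(x_g)\le\frac\ell2\|x-x_g\|^2$ for all $x\in\mathbb R^n$.*

*Proof.* The maps $\Pi_X$ and $x\mapsto x-\nabla\varphi(x)/\ell$ are nonexpansive, and $G_g(x)=x$ is the optimality condition. This gives (a). The point $G_g(x)$ minimizes over $X$ the function obtained from $g(u)$ by replacing $\varphi(u)$ with $\varphi(x)+\langle\nabla\varphi(x),u-x\rangle+\frac\ell2\|u-x\|^2$. That function lies between $g(u)$ and $g(u)+\frac\ell2\|u-x\|^2$, which gives (b). ∎

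For an integer $Q\ge1$, a radius $e>0$ and an *offset* $\omega\in\{0,\dots,Q-1\}$, let $R_{e,\omega}$ round each coordinate down to the grid $3e(Q\mathbb Z-\omega)$.

**Lemma 2** (after [20]). *For every $u\in\mathbb R^N$ we have $\|R_{e,\omega}(u)-u\|\le3\sqrt NQe$. If $u$ is fixed and $\omega$ is uniform, then with probability at least $1-N/Q$ the map $R_{e,\omega}$ is constant on the closed ball of radius $e$ about $u$.*

*Proof.* The grid spacing is $3eQ$, which gives the first claim. The $Q$ grids partition $3e\mathbb Z$, and each interval $[u_t-e,u_t+e]$ contains at most one point of $3e\mathbb Z$. So each coordinate excludes at most one offset. ∎

## 3 Convergence analysis

Our method approximates the proximal point iteration for (2). Its state is $z=(x,v,y)\in\mathbb R^N$, where $N=(m+1)n+d$, with norm

$$\|z\|^2=\|x\|^2+\frac{\|v\|^2}{mL^2}+\frac{\|y\|^2}{B^2}.$$

States are rounded in the scaled coordinates $(x,\ v/(\sqrt mL),\ y/B)$, in which this norm is Euclidean.

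Put $\gamma=mL^2/\sigma$ and $\eta=B^2/\sigma$. For a state $z^\circ=(x^\circ,v^\circ,y^\circ)$, define

$$\psi_i(x)=\max_{v_i,\ y_i\in\mathcal K_i^*}\Big\{\langle v_i,x\rangle-f_i^*(v_i)+\langle y_i,A_ix-b_i\rangle-\frac{\|v_i-v_i^\circ\|^2}{2\gamma}-\frac{\|y_i-y_i^\circ\|^2}{2\eta}\Big\}.$$

The maximizers are

$$v_i(x)=\operatorname{prox}_{\gamma f_i^*}(v_i^\circ+\gamma x),\qquad y_i(x)=\Pi_{\mathcal K_i^*}\big(y_i^\circ+\eta(A_ix-b_i)\big). \tag{3}$$

By Moreau's identities, one visit computes both of them and the gradient $\nabla\psi_i(x)=v_i(x)+A_i^Ty_i(x)$. The function $\psi_i$ is convex, and its gradient is Lipschitz with constant $\gamma+\eta a_{\max}^2=\sigma$.

Fix a prime $M\in[m,2m]$. After appending $M-m$ zero components, the function

$$g_{z^\circ}(x)=\frac1M\Big(\sum_{i=1}^m\psi_i(x)+\frac\sigma2\|x-x^\circ\|^2\Big)$$

defines an instance of $\mathcal P(M,M)$.

Given $K=2^J$ and $\rho\in(0,\frac12]$, we use the parameters

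$$\rho_0=\frac\rho{4K},\quad Q=\Big\lceil\frac N{\rho_0}\Big\rceil,\quad e_j=\frac{(5\sqrt NQ)^{j-J}}{3\sqrt mK},\quad \delta=\frac{e_0}{2(M+1)\sqrt{m+1}}. \tag{4}$$

Let SOLVE be the $(\delta,\rho_0)$-solver for $\mathcal P(M,M)$ constructed in Lemma 6 below.

> **Algorithm 1.** Primal-dual incremental method with a recycled seed
>
> Draw one seed $s$ for SOLVE and independent offsets $\omega_0,\dots,\omega_{J-1}$. Set $z_0=0$.
>
> **for** $k=1,\dots,K$ **do**
>
> 1. Set $g\gets g_{z_{k-1}}$ and $x_k\gets\mathrm{SOLVE}(g;s)$.
> 2. **while** $\|x_k-G_g(x_k)\|>2\delta$ **do** $x_k\gets G_g(x_k)$.
> 3. Set $\tilde z_k\gets(x_k,v(x_k),y(x_k))$, using (3) with $z^\circ=z_{k-1}$.
> 4. If $k<K$, set $z_k\gets R_{e_j,\omega_j}(\tilde z_k)$, where $2^j$ is the largest power of two dividing $k$.
>
> **end for**
>
> **output** $\bar x_K=\frac1K\sum_{k=1}^Kx_k$.

Our main result bounds the error, the randomness and the cost of this method.

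**Theorem 1.** *Let Assumption 1 hold and put $\Lambda=\log(NK/\rho)$.*

*(a) Algorithm 1 uses $\mathcal O(\Lambda^{10})$ random bits in total.*

*(b) For every value of these bits, $\bar x_K\in X$ and*
$$\max\big\{|f(\bar x_K)-f(x^*)|,\ B\operatorname{dist}_{-\mathcal K}(A\bar x_K-b)\big\}\le\frac{4\sigma}K.$$

*(c) With probability at least $1-\rho$, the algorithm makes $\mathcal O(mK\Lambda^{14})$ visits, in an order determined by the bits and the parameters alone. If $\rho\le1/m$, the bound on the number of visits also holds in expectation.*

The inner solver also gives a result for smooth finite sums that uses gradients only.

**Theorem 2.** *Fix an integer $j\ge1$. Let $\kappa\ge1$, $\delta,\rho\in(0,\frac12]$ and $\Lambda=\log(mn\kappa/(\delta\rho))$. The class $\mathcal P(m,\kappa)$ has a $(\delta,\rho)$-solver of cost $\mathcal O_j\big((m+\sqrt{m\kappa})\Lambda^{14+j}\big)$ that uses $\mathcal O_j\big(\Lambda^{10}+(\kappa/m)^{1/(2j)}\Lambda^2\big)$ random bits.*

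We prepare the proofs with four lemmas. A *$(k,\zeta)$-reduction* is an algorithm, possibly with its own seed, that adaptively submits at most $k$ instances of a target class and receives approximate minimizers. We say that it *achieves* $(\delta,\rho)$ if it is a $(\delta,\rho)$-solver whenever its $t$-th instance $g$ is answered by $O_t(g)$. Here $O_1,\dots,O_k$ are arbitrary fixed maps with $\|O_t(g)-x_g\|\le\zeta$.

The first lemma shows that all the calls of a reduction can share one seed.

**Lemma 3.** *Suppose that a $(k,\zeta)$-reduction achieves $(\delta,\rho)$. Suppose also that its target class has a $(\delta',\rho')$-solver with*
$$\delta'\le\frac{\zeta}{3\sqrt n\lceil n/\rho'\rceil}.$$
*Then there is a $(\delta,\rho+2k\rho')$-solver that runs the target solver at most $k$ times. Its seed consists of the seed of the reduction, $k$ offsets of range $\lceil n/\rho'\rceil$, and a single seed of the target solver.*

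*Proof.* Use Lemma 2 with $Q=\lceil n/\rho'\rceil$. Answer the $t$-th call by running the target solver with the common seed $s$ and applying $R_{\delta',\omega_t}$ to its output.

Compare this with an ideal run, in which the $t$-th instance $g_t$ is answered by $R_{\delta',\omega_t}(x_{g_t})$. These answers are $\zeta$-accurate. Conditioning on the offsets shows that the ideal run fails with probability at most $\rho$.

In the ideal run, $g_t$ depends only on the seed of the reduction and on $\omega_1,\dots,\omega_{t-1}$. It is therefore independent of $(s,\omega_t)$. Except with probability $2\rho'$, the target solver is $\delta'$-accurate on $g_t$ and $R_{\delta',\omega_t}$ is constant on the $\delta'$-ball about $x_{g_t}$. If this holds for all $t$, the two runs coincide by induction. ∎

The second lemma lowers the condition number. It is the accelerated proximal point method [6, 7, 13], analyzed with absolute errors.

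**Lemma 4.** *Let $\tau\ge1$, $q=(1+\tau)^{-1/2}$ and $\delta\in(0,1)$. There is a deterministic $(k,\zeta)$-reduction from $\mathcal P(M,\kappa)$ to $\mathcal P(M,\kappa/\tau)$ that achieves $(\delta,0)$, with*
$$k=\Big\lceil\frac2q\log\frac6{q\delta}\Big\rceil,\qquad \zeta=\frac{\delta q^2}6.$$
*It evaluates no gradients itself.*

*Proof.* Put $\lambda=\tau\mu$ and $E(u)=\min_{x\in X}\{g(x)+\frac\lambda2\|x-u\|^2\}$. The inner problem belongs to $\mathcal P(M,\kappa/\tau)$, and its minimizer is $u-\nabla E(u)/\lambda$. The envelope $E$ is $\lambda$-smooth and $\lambda q^2$-strongly convex, with minimizer $x_g$.

Starting from $x=w\in X$, apply Nesterov's iteration [15]:

$$u=\frac{x+qw}{1+q},\qquad x^+=u-\frac{\nabla E(u)}\lambda,\qquad w^+=(1-q)w+qu+\frac{x^+-u}q.$$

Let $V=E(x)-E(x_g)+\frac{\lambda q^2}2\|w-x_g\|^2$ and $h=(1-q)(w-x_g)+q(u-x_g)$. Smoothness and expansion of the square give

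$$V^+\le E(u)-E(x_g)-q\langle\nabla E(u),h\rangle+\tfrac{\lambda q^2}2\|h\|^2.$$

Note that $qh=(1-q)(u-x)+q(u-x_g)$. Convexity between $u$ and $x$, strong convexity between $u$ and $x_g$, and convexity of $\|\cdot\|^2$ now give $V^+\le(1-q)V$.

An error $\zeta$ in $x^+$ causes an error $\zeta/q$ in $w^+$. The function $\sqrt{E-E(x_g)}$ is $\sqrt{\lambda/2}$-Lipschitz, so these errors change $W=\sqrt{V/\lambda}$ by at most $\zeta$. Hence $W^+\le(1-q/2)W+\zeta$.

Initially $W\le2$. After $k$ steps,
$$W\le2e^{-qk/2}+2\zeta/q\le2q\delta/3,$$
and so $\|x-x_g\|\le\sqrt2\,W/q\le\delta$. Return $\Pi_X(x)$. ∎

The third lemma lowers the number of components. Each sample is a partial cyclic sweep with a random start and a random stride.

**Lemma 5.** *Let $M$ be prime, let $M'$ be an integer with $64\le M'\le M$, and let $\delta,\rho\in(0,1)$. There is a $(k,\zeta)$-reduction from $\mathcal P(M,M'/64)$ to $\mathcal P(M',M'/64)$ that achieves $(\delta,\rho)$, with*
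$$k=\mathcal O\Big(\log^2M'\cdot\log\frac8{\delta\rho}\Big),\qquad \zeta=\frac{\delta\sqrt\rho}{2M'}.$$
*It evaluates at most $3kM$ gradients itself, and its seed consists of at most $2k$ residues modulo $M$.*

*Proof.* **From gap to distance.** Draw $\alpha,\alpha'$ independently and uniformly modulo $M$, and put

$$\varphi_S=\frac1{M'}\sum_{t=0}^{M'-1}\varphi_{(\alpha+t\alpha')\bmod M}.$$

Since $M$ is prime, these indices are uniform and pairwise independent. The *sampled model of $g$ at $x\in X$* is the function $\hat g$ obtained by replacing $\varphi(u)$ with
$$\varphi_S(u)+\langle\nabla\varphi(x)-\nabla\varphi_S(x),u\rangle.$$
It belongs to the target class. We have $\nabla\hat g(x_g)=\nabla g(x_g)+\xi$, where

$$\xi=[\nabla\varphi_S(x_g)-\nabla\varphi_S(x)]-[\nabla\varphi(x_g)-\nabla\varphi(x)].$$

Strong convexity and the two optimality conditions give $\mu\|x_{\hat g}-x_g\|^2\le-\langle\xi,x_{\hat g}-x_g\rangle$. Pairwise independence and smoothness of the convex functions $\varphi_i$ give

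$$\mathbb E\|\xi\|^2\le\frac1{M'M}\sum_i\|\nabla\varphi_i(x)-\nabla\varphi_i(x_g)\|^2\le\frac{2\ell}{M'}\big[\varphi(x)-\varphi(x_g)-\langle\nabla\varphi(x_g),x-x_g\rangle\big].$$

Because $x\in X$, the bracket is at most $g(x)-g(x_g)$. Put $\beta=8\ell/M'$. Any answer $\hat x$ within $\zeta$ of $x_{\hat g}$ therefore satisfies

$$\mathbb E\|\hat x-x_g\|^2\le\frac\beta{2\mu^2}\big(g(x)-g(x_g)\big)+2\zeta^2. \tag{5}$$

**From distance to gap.** Let $\lambda_j=\beta(\ell/\beta)^{(2/3)^j}$. This sequence decreases from $\lambda_0=\ell$ and satisfies $\lambda_{j+1}^3=\beta\lambda_j^2$.

Define $F_0(g,x)=G_g(x)$. To compute $F_{j+1}(g,x)$, put $g'=g+\frac{\lambda_{j+1}}2\|\cdot-x\|^2$ and proceed as follows.

1. Compute $x'=F_j(g',x)$.
2. Submit a sampled model of $g'$ at $x'$, and let $x''$ be the answer.
3. Return $F_j(g',x'')$.

Every sample in this recursion is drawn afresh, and every output of $F_j$ lies in $X$. We claim that, for all $g$ in the class and all $x\in\mathbb R^n$,

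$$\mathbb E\,g(F_j(g,x))-g(x_g)\le\lambda_j\|x-x_g\|^2+\epsilon_j,\qquad \epsilon_j=4\big((3/2)^j-1\big)\ell\zeta^2. \tag{6}$$

Lemma 1(b) gives the case $j=0$. For the inductive step, write $\lambda=\lambda_{j+1}$ and $r=\|x-x_g\|$. We have

$$g'(x_{g'})\le g(x_g)+\tfrac\lambda2r^2, \tag{7}$$

and since $g(x_{g'})\ge g(x_g)$, this implies $\|x-x_{g'}\|\le r$. Apply (6) to step 1. Then apply (5) conditionally on $x'$, noting that $g'$ is $\lambda$-strongly convex. We obtain

$$\mathbb E\|x''-x_{g'}\|^2\le\frac\beta{2\lambda^2}(\lambda_jr^2+\epsilon_j)+2\zeta^2.$$

Apply (6) to step 3, conditionally on $x''$. Since $\beta\lambda_j^2=\lambda^3$,

$$\mathbb E\,g'(F_{j+1}(g,x))-g'(x_{g'})\le\frac\lambda2r^2+\Big(\frac\lambda{2\lambda_j}+1\Big)\epsilon_j+2\lambda_j\zeta^2\le\frac\lambda2r^2+\epsilon_{j+1}.$$

Together with (7) and $g\le g'$, this proves (6).

**Contraction.** Let $I=\lceil\log_{3/2}\log_2M'\rceil$. Then
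$$\lambda_I\le2\beta\le\mu/4,\qquad \epsilon_I\le6\ell\zeta^2\log_2M',\qquad 2^I\le2(\log_2M')^2.$$
Strong convexity and $\ell/\mu\le M'/64$ turn (6) into

$$\mathbb E\|F_I(g,x)-x_g\|^2\le\tfrac12\|x-x_g\|^2+(M'\zeta)^2.$$

Start in $X$ and apply $F_I$ a total of $t=\lceil\log_2(8/(\delta^2\rho))\rceil$ times. The expected squared error is at most $4\cdot2^{-t}+2(M'\zeta)^2\le\delta^2\rho$, so Markov's inequality gives the guarantee.

Each application of $F_I$ makes $2^I$ gradient steps, each costing $M$. It also forms $2^I-1$ sampled models, each costing at most $2M$. The counts follow with $k=t2^I$. ∎

We now alternate the two reductions. Shrinking the problem by a factor $\tau$ requires only $\tilde{\mathcal O}(\sqrt\tau)$ calls, so the total cost stays nearly linear. By Lemma 3, the seed lengths of the levels add rather than multiply.

**Lemma 6.** *Let $M$ be prime and $\delta,\rho\in(0,\frac12]$. Suppose that $\log(Mn/\rho)\le\Lambda$ and $\log(1/\delta)\le\Lambda^2$. Then $\mathcal P(M,M)$ has a $(\delta,\rho)$-solver of cost $\mathcal O(M\Lambda^{14})$. Its seed consists of $\mathcal O(\Lambda^9)$ integers of range $e^{\mathcal O(\Lambda)}$. The order in which it accesses the components does not depend on the instance.*

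*Proof.* Put $\tau=C\Lambda^{12}$, where the absolute constant $C\ge4$ is fixed below. Let $M_0=M$. As long as $M_r>64\tau$, choose a prime $M_{r+1}\in[M_r/\tau,2M_r/\tau]$ by Bertrand's postulate. The last index $R$ satisfies $(\tau/2)^R\le M$, so $R\le\log_2M$ and $\tau^R\le M^2$.

Set
$$\rho_r=\rho\tau^{-r}\ge e^{-3\Lambda},\qquad \delta_r=\delta e^{-c_0r\Lambda},$$
where $c_0$ is another absolute constant. We construct a $(\delta_r,\rho_r)$-solver for $\mathcal P(M_r,M_r)$, of cost $T_r$, by downward induction on $r$.

At level $R$, iterate $G_g$. Lemma 1(a) gives $T_R/M_R=\mathcal O(\tau\Lambda^2)$.

Now let $r<R$, which implies $\tau\le M$. Lemma 4, with factor $64\tau$, reduces the problem to $k_1$ calls to
$$\mathcal P\big(M_r,M_r/(64\tau)\big)\subseteq\mathcal P(M_r,M_{r+1}/64).$$
By Lemma 3, it suffices to have a $(\delta',\rho')$-solver for the latter class, where

$$\rho'=\frac{\rho_r}{2k_1},\qquad \delta'=\frac{\delta_r}{18(1+64\tau)\sqrt n\lceil n/\rho'\rceil}.$$

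Lemma 5 achieves $(\delta',\rho'/2)$ with $k_2$ calls to a subclass of $\mathcal P(M_{r+1},M_{r+1})$. Answer these calls by Lemma 3 and the solver of level $r+1$. This yields the required solver, provided that

$$8k_1k_2\le\tau,\qquad \delta_{r+1}\le\frac{\delta'\sqrt{\rho'/2}}{6M_{r+1}\sqrt n\lceil n/\rho_{r+1}\rceil}. \tag{8}$$

We choose the constants in the following order.

- Whenever $2k_1\le\tau$, each of $\tau,n,M,1/\rho',1/\rho_{r+1}$ is at most $e^{3\Lambda}$. So some $c_0$ independent of $C$ ensures the second condition in (8).
- With this $c_0$ we have $\log(1/\delta_r)=\mathcal O(\Lambda^2)$. Hence $k_1\le c_1\sqrt\tau\Lambda^2$, and $2k_1\le\tau$ implies $k_2\le c_2\Lambda^4$. The constants $c_1,c_2\ge1$ do not depend on $C$.
- The choice $C=(8c_1c_2)^2$ gives $2k_1\le\tau$, and then the first condition in (8).

The cost satisfies $T_r\le k_1k_2(3M_r+T_{r+1})$. By (8) and $M_{r+1}\le2M_r/\tau$,

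$$\frac{T_r}{M_r}\le\frac{3\tau}8+\frac14\cdot\frac{T_{r+1}}{M_{r+1}}.$$

Thus $T_0=\mathcal O(M\tau\Lambda^2)=\mathcal O(M\Lambda^{14})$. Each of the $\mathcal O(\Lambda)$ levels adds at most $k_1+3k_2=\mathcal O(\Lambda^8)$ integers to the seed. All iteration counts are fixed in advance, so the order of access depends only on the seed and the parameters. ∎

We can now prove the two theorems.

**Proof of Theorem 1.** *The exact iteration.* Let $T(z^\circ)=(x^+,v(x^+),y(x^+))$, where $x^+$ minimizes $g_{z^\circ}$ over $X$. This is the proximal point map of (2). For $z^+=T(z^\circ)$, the optimality conditions give

$$\mathcal L(x^+;v,y)-\mathcal L(x;v^+,y^+)\le\sigma\langle z^+-z^\circ,z-z^+\rangle\le\frac\sigma2\big(\|z-z^\circ\|^2-\|z-z^+\|^2\big) \tag{9}$$

for all $z=(x,v,y)$ in the domain of (2), where the inner product is that of the state norm. Write the first inequality for two inputs, testing each against the output of the other, and add. This shows that $T$ is nonexpansive.

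Let $\hat x$ be the average of the primal parts of $T(0),\dots,T^K(0)$, and put
$$\Psi(x)=f(x)+2B\operatorname{dist}_{-\mathcal K}(Ax-b).$$
Choose $v_i\in\partial f_i(\hat x)$, and choose $y\in\mathcal K^*$ with $\|y\|\le2B$ so that $\mathcal L(\hat x;v,y)=\Psi(\hat x)$. The point $z=(x^*,v,y)$ has $\|z\|^2\le1+1+4=6$. Also $\mathcal L(x^*;\cdot,\cdot)\le f(x^*)$ on the dual domain. Summing (9) over the $K$ steps gives

$$\Psi(\hat x)-f(x^*)\le3\sigma/K. \tag{10}$$

*The computed iteration.* A *run of order $j$ from $z$* consists of the first $2^j$ iterations of Algorithm 1 started at $z_0=z$, without the last rounding. It uses only $s,\omega_0,\dots,\omega_{j-1}$. By the rule in step 4, a run of order $j+1$ consists of a run of order $j$, the rounding $R_{e_j,\omega_j}$, and another run of order $j$.

We prove two claims for every fixed $z\in\mathbb R^N$ and $0\le j\le J$.

(i) For all seeds and offsets, $\|\tilde z_k-T^k(z)\|\le e_j$ for every $k\le2^j$.

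(ii) The body of the while loop is executed at some point of the run with probability at most $(2^{j+1}-1)\rho_0$.

Let $j=0$. By Lemma 1(a), the loop terminates with $\|x_1-x_g\|\le2(M+1)\delta$. By (3), the squared Lipschitz constant of $x\mapsto(x,v(x),y(x))$ is at most
$$1+\frac{\gamma^2}{L^2}+\frac{m\eta^2a_{\max}^2}{B^2}=1+m.$$
With (4), this proves (i). If SOLVE is $\delta$-accurate, then $\|x_1-G_g(x_1)\|\le2\delta$ from the start, which proves (ii).

Assume both claims for $j$. In a run of order $j+1$, the second half starts within $e_j+3\sqrt NQe_j$ of $T^{2^j}(z)$. By (i) and nonexpansiveness, all its errors are at most $(2+3\sqrt NQ)e_j\le e_{j+1}$. This proves (i) for $j+1$.

By (i) and Lemma 2, except with probability $\rho_0$ the second half starts exactly at
$$z'=R_{e_j,\omega_j}\big(T^{2^j}(z)\big).$$
The point $z'$ is independent of $s,\omega_0,\dots,\omega_{j-1}$, so (ii) applies to a run from $z'$. A union bound gives probability at most $2(2^{j+1}-1)\rho_0+\rho_0=(2^{j+2}-1)\rho_0$. This proves (ii) for $j+1$.

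*Part (b).* Every $x_k$ lies in $X$, and (i) gives $\|\bar x_K-\hat x\|\le e_J=1/(3\sqrt mK)$. The function $\Psi$ is Lipschitz with constant $mL+2B\sqrt m\,a_{\max}\le3\sqrt m\,\sigma$. With (10), this gives

$$f(\bar x_K)-f(x^*)+2B\operatorname{dist}_{-\mathcal K}(A\bar x_K-b)\le4\sigma/K.$$

The saddle point property of $(x^*,y^*)$ gives
$$f(\bar x_K)-f(x^*)\ge-B\operatorname{dist}_{-\mathcal K}(A\bar x_K-b).$$
These two inequalities imply (b).

*Parts (a) and (c).* By (4), $\log(Mn/\rho_0)=\mathcal O(\Lambda)$ and $\log(1/\delta)=\mathcal O(\Lambda^2)$. So Lemma 6 applies with a constant multiple of $\Lambda$. The seed $s$ and the $J$ offsets comprise $\mathcal O(\Lambda^9)$ integers of range $e^{\mathcal O(\Lambda)}$. Converting them to fair bits proves (a) and changes probabilities by at most $\rho/2$.

By (ii), the body of the while loop is then never executed, except with probability $2K\rho_0+\rho/2=\rho$. On this event, each iteration consists of one call to SOLVE and two more epochs, in an order independent of the data. In all cases, Lemma 1(a) limits each while loop to $\mathcal O(m\Lambda^2)$ epochs. This gives the bound in expectation when $\rho\le1/m$. ∎

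**Proof of Theorem 2.** Choose a prime $M\in[m,2m]$, append zero components and multiply $g$ by $m/M$. The result lies in $\mathcal P(M,2\kappa)$.

Apply Lemmas 4 and 3 in succession $j$ times, with $\tau=\max\{1,(2\kappa/M)^{1/j}\}$ and overall failure probability $\rho/2$. Each application multiplies the number of calls by $\mathcal O_j(\sqrt\tau\Lambda)$ and adds that many offsets. All accuracies and failure probabilities remain at least $e^{-\mathcal O_j(\Lambda)}$, so each offset takes $\mathcal O_j(\Lambda)$ bits. The last class is contained in $\mathcal P(M,M)$, where Lemma 6 applies. Conversion to fair bits completes the proof. ∎

## 4 Lower bound

We now show that logarithmically many bits are necessary. The proof applies the resisting oracle of [22] to all seeds together and adapts it to constraints.

**Theorem 3.** *Let $m\ge2$, $K\ge1$ and $r\ge0$ be integers, and let $n,d_1,\dots,d_m\ge8\cdot2^rKm$. Let $X$ be the ball of radius $D$ and $\mathcal K=\{0\}$. For every algorithm that uses at most $r$ random bits and $Km$ visits, there is an instance satisfying Assumption 1 on which, for every value of the bits, the output $\bar x$ obeys*
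$$\operatorname{err}(\bar x)\ge\frac{\sqrt m\,\sigma}{20\cdot2^rK}.$$

*Proof.* Run the algorithm with each of its $2^r$ seeds in turn. Divide the combined visits into $P=4\cdot2^rK$ phases of at most $\lfloor m/2\rfloor\ge m/3$ visits, leaving the last phase empty. Let $S_t$ be the set of components not visited in phase $t$, so that $|S_t|\ge m/2$.

At the end of phase $t$, choose the following unit vectors. The dimensions are large enough to allow this.

- Choose $u_t\in\mathbb R^n$ orthogonal to $u_1,\dots,u_{t-1}$ and to all vectors in $\mathbb R^n$ submitted or output so far.
- For each $i$, choose $w_{i,t}\in\mathbb R^{d_i}$ orthogonal to $w_{i,1},\dots,w_{i,t-1}$ and to all vectors submitted to $A_i^T$ so far.

Put $\beta=D/\sqrt P$ and define

$$h_1(x)=\langle u_1,x\rangle-\beta,\qquad h_t(x)=\langle u_t-u_{t-1},x\rangle\ \ (t\ge2),\qquad H_i(x)=\frac12\sum_{t:\,i\in S_t}h_t(x)\,w_{i,t}.$$

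The linear part of $H_i$ has norm at most one. We carry out the construction for either of two instances:

- **Instance I:** $f_i=0$ and $A_ix-b_i=a_{\max}H_i(x)$.
- **Instance II:** $f_i(x)=L\|H_i(x)\|$, $A_i=0$ and $b_i=0$.

During phase $t$, answer as if $H_i$ contained only its terms of index less than $t$. These answers agree with the final instance, for the following reasons. A component visited in phase $t$ has no term of index $t$. For $t'>t$, the function $h_{t'}$ vanishes at the submitted points, and $w_{i,t'}$ is orthogonal to the submitted multipliers. Finally, the proximal point at $x$ of the truncated $f_i$ lies in $x+\operatorname{span}(u_1,\dots,u_{t-1})$. There the truncated function equals the final one, and everywhere else it is no larger. So the two proximal points coincide.

In both instances, $x^*=\beta\sum_tu_t\in X$ and $y^*=0$ form a primal-dual solution of value zero. Every output satisfies $\langle u_P,\bar x\rangle=0$, and hence $\sum_th_t(\bar x)=-\beta$. In Instance I this gives

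$$\|A\bar x-b\|^2=\frac{a_{\max}^2}4\sum_t|S_t|\,h_t(\bar x)^2\ge\frac{ma_{\max}^2D^2}{8P^2}.$$

In Instance II it gives

$$f(\bar x)\ge\frac L{2\sqrt P}\sum_t|S_t|\,|h_t(\bar x)|\ge\frac{mLD}{4P}.$$

The larger of the two resulting bounds on $\operatorname{err}(\bar x)$ is at least $\sqrt m\,\sigma/(\sqrt{24}\,P)\ge\sqrt m\,\sigma/(5P)$. ∎

For example, let $K$ be at most polynomial in $m$, and take $n=d_i=8Km^2$. Any method that reaches error $\tilde{\mathcal O}(\sigma/K)$ in $\tilde{\mathcal O}(K)$ epochs on every such instance, even with merely positive probability, needs $\frac12\log_2m-\mathcal O(\log\log m)$ random bits. By Theorem 1, $\mathcal O(\log^{10}m)$ bits suffice.

## 5 Concluding remarks

For convex finite sums with conic constraints, a polylogarithmic seed recovers the $\sqrt m$ advantage of randomized methods up to logarithmic factors, with an error bound that holds on every run. A logarithmic number of bits is necessary.

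The result concerns complexity, and the large powers of the logarithm make the present constants impractical. Algorithm 1 also asks for more than PDIG. It uses proximal points of the $f_i$ instead of subgradients and, like Point-SAGA [5], it stores one dual vector per function. We leave open whether $\mathcal O(\log m)$ bits suffice, whether the logarithmic dependence on the dimension can be removed, and what is possible with subgradients alone.

## References

1. Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. STOC (2017)
2. Attia, A., Koren, T.: Algorithmic instabilities of accelerated gradient descent. NeurIPS (2021)
3. Chambolle, A., Ehrhardt, M.J., Richtárik, P., Schönlieb, C.B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. 28(4) (2018)
4. Chor, B., Goldreich, O.: On the power of two-point based sampling. J. Complexity 5(1) (1989)
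5. Defazio, A.: A simple practical accelerated method for finite sums. NeurIPS (2016)
6. Frostig, R., Ge, R., Kakade, S., Sidford, A.: Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. ICML (2015)
7. Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. 2(4) (1992)
8. Hoza, W.M., Klivans, A.R.: Preserving randomness for adaptive algorithms. RANDOM (2018)
9. Jalilzadeh, A.: Primal-dual incremental gradient method for nonsmooth and convex optimization problems. arXiv:2011.02059 (2020)
10. Jin, Y., Karmarkar, I., Sidford, A., Wang, J.: Reusing samples in variance reduction. arXiv preprint (2025)
11. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS (2013)
12. Lan, G., Zhou, Y.: An optimal randomized incremental gradient method. Math. Program. 171 (2018)
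13. Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. NeurIPS (2015)
14. Nedić, A., Bertsekas, D.P.: Incremental subgradient methods for nondifferentiable optimization. SIAM J. Optim. 12(1) (2001)
15. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
16. Nisan, N.: Pseudorandom generators for space-bounded computation. Combinatorica 12(4) (1992)
17. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1(2) (1976)
18. Shamir, O.: Without-replacement sampling for stochastic gradient methods. NeurIPS (2016)
19. Shamir, O., Srebro, N., Zhang, T.: Communication-efficient distributed optimization using an approximate Newton-type method. ICML (2014)
20. Saks, M., Zhou, S.: $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci. 58(2) (1999)
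21. Spielman, D.A., Teng, S.H.: Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC (2004)
22. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
23. Yu, R., Diakonikolas, J.: Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034 (2026)
24. Zhang, Y., Xiao, L.: Stochastic primal-dual coordinate method for regularized empirical risk minimization. J. Mach. Learn. Res. 18 (2017)
25. Zhu, F., Heath, R.W., Mitra, A.: A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304 (2026)
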